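\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Discrete unitary invariance from a single determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In arXiv:1708.06640, Geneson evaluated sums of products of $d$ minors over signed permutation matrices and deduced a formula for sums of characteristic polynomials. We obtain both results from one substitution rule for a single determinant. The proof works for every $d$ and over every commutative ring, with signs counted with multiplicity when $1=-1$. We also shorten the proof of Geneson's solution to a problem of Marcus.
\end{abstract}

Marcus \cite{marc} showed that certain minors, and products of two such minors, split into functions of the separate input matrices when summed over signed permutation matrices. His identities extend formulas from finite free probability \cite{marc1,mss}. Geneson \cite{gen} passed from two minors to any number $d$, and applied the result to characteristic polynomials of $d$-fold products.

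The proof in \cite{gen} expands the product over $6d$ index sets, and then sums pairs of minors of each sign matrix and each permutation matrix. The application further expands $d$ minors of sums, tracks their signs, and counts supersets. The shortest alternative that we know uses the orthogonality relation for minors \cite[Lemma 8]{marc2}, whose representation-theoretic form is used in \cite{hps}. One applies its consequence \cite[Lemma 10]{marc2} to the $d$ groups in turn. This reduces the bookkeeping but follows the same plan.

Here we place the $d$ matrices in one block matrix, so that each summand is a single determinant. We show that the conjugated matrix in this determinant may be replaced by a diagonal matrix of variables. The sum over the group then has to be evaluated only for one minor. No orthogonality relation is needed, and the coefficients in the expansions of the summand are never computed. The two results come from two choices of the determinant, and neither proof depends on the other.

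Section \ref{perm} reproves Geneson's solution to \cite[Problem 6.1]{marc}, where the gain is modest. Section \ref{main} contains the main argument, and Section \ref{ack} credits the ideas that it borrows.

Throughout, $\K$ is a commutative ring with identity. We write $[M]_{S,T}$ for the minor of $M$ with rows $S$ and columns $T$, the empty minor being $1$, and $[M]^{(k)}$ for the sum of the principal minors of order $k$. The symbol $\delta_{\{\cdot\}}$ is $1$ if the condition holds and $0$ otherwise. We assume only textbook facts about determinants: Laplace expansion, the Cauchy--Binet formula $[MM']_{S,T}=\sum_{|U|=|S|}[M]_{S,U}[M']_{U,T}$, and the expansion
\begin{equation}\label{diag}
\det[Y+M]=\sum_{S}[M]_{S,S}\prod_{a\notin S}Y(a,a)\qquad\text{for diagonal }Y.
\end{equation}

\section{Two minors of a permutation matrix}\label{perm}

For $\pi\in S_n$, let $P_\pi$ be the permutation matrix with ones in the positions $(a,\pi(a))$. Following \cite{gen}, put $r(t,X)=|\{a\in X:a<t\}|$ and
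\[
s(X,Y)=\sum_{t\in X\setminus Y}r(t,X)-\sum_{t\in Y\setminus X}r(t,Y).
\]
The next result is \cite[Lemma 2]{gen}. We factor the sum, which replaces the separate cancellation, counting and sign arguments given there.

\begin{thm}
Let $S,T,U,V\in\binom{[n]}{k}$ and $j=|S\cap V|$. Then
\[
\sum_{\pi\in S_n}[P_\pi]_{S,T}[P_\pi^{-1}]_{U,V}
=(-1)^{s(S,V)+s(T,U)}\,j!\,(n-2k+j)!\;\delta_{\{|T\cap U|=j\geq k-1\}}.
\]
\end{thm}

\begin{proof}
Since $[P_\pi^{-1}]_{U,V}=[P_\pi]_{V,U}$, only those $\pi$ with $\pi(S)=T$ and $\pi(V)=U$ contribute. So we may assume $|T\cap U|=j$. Put $m=k-j$. Such a $\pi$ is a free choice of bijections
\[
\alpha:S\setminus V\to T\setminus U,\qquad
\beta:V\setminus S\to U\setminus T,\qquad
\gamma:S\cap V\to T\cap U,
\]
and of a bijection between the remaining sets, which have size $n-2k+j$.

In each of $S,V,T,U$, move the $m$ elements outside the intersection to the front, keeping their order. For $S$ this takes $\sum_{t\in S\setminus V}r(t,S)-\binom m2$ adjacent swaps, so the total for the four sets has the parity of $s(S,V)+s(T,U)$. The two submatrices are now block diagonal, with determinants $\sgn\alpha\sgn\gamma$ and $\sgn\beta\sgn\gamma$. Hence the sum is
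\[
(-1)^{s(S,V)+s(T,U)}\,j!\,(n-2k+j)!\,\Big(\sum_{\sigma\in S_m}\sgn\sigma\Big)^2.
\]
The inner sum is the determinant of the $m\times m$ all-ones matrix, which is $\delta_{\{m\leq1\}}$.
\end{proof}

\section{Products of $d$ minors}\label{main}

Fix $d\geq1$ and sizes $n_0,\dots,n_{d-1}$ with sum $N$. Block subscripts are read modulo $d$. Let $g=\diag(g_0,\dots,g_{d-1})$, where $g_j=Q_jP_j$ is an $n_j\times n_j$ diagonal matrix of signs times a permutation matrix. A sum over $g$ runs over all choices of the $d$ permutations and all $2^N$ choices of signs. If $1=-1$ in $\K$, these choices are still counted separately. This convention is used in the proof of \cite[Lemma 3.1]{marc}, and the formulas of \cite{marc,gen} require it.

Cut $[N]$ into consecutive intervals of lengths $n_0,\dots,n_{d-1}$. A subset has \emph{type} $\kappa=(k_0,\dots,k_{d-1})$ if it has $k_j$ elements in interval $j$. For $A\in\K^{N\times N}$, let $[A]^{(\kappa)}$ be the sum of $[A]_{S,S}$ over the sets $S$ of type $\kappa$. With variables $t_0,\dots,t_{d-1}$, put
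\[
\Delta=\diag(t_0I_{n_0},\dots,t_{d-1}I_{n_{d-1}}),\qquad
t^\kappa=\prod_jt_j^{k_j},\qquad
w_\kappa=2^N\prod_jk_j!\,(n_j-k_j)!,
\]
where $w_\kappa=0$ if some $k_j>n_j$.

The following lemma is the only place in this section where a sum over $g$ is evaluated.

\begin{lem}\label{sub}
Let $A\in\K^{N\times N}$, and let $f(Z)=\det[D+BZC]$ for fixed matrices $B\in\K^{m\times N}$, $C\in\K^{N\times m}$ and $D\in\K^{m\times m}$. Then $\sum_gf(gAg^{-1})$ is obtained from the polynomial $f(\Delta)$ by replacing each monomial $t^\kappa$, including $1$, with $w_\kappa[A]^{(\kappa)}$.
\end{lem}

\begin{proof}
By linearity in the rows and Laplace expansion, $f(Z)$ is a fixed linear combination of minors of $BZC$. By Cauchy--Binet, it is then a fixed linear combination of minors of $Z$. The claim is linear in $f$, so it suffices to check it for $f(Z)=[Z]_{S,T}$. If $g$ has signs $\sigma_1,\dots,\sigma_N$ and underlying permutation $\pi$, then the $(a,b)$ entry of $gAg^{-1}$ is $\sigma_a\sigma_bA(\pi(a),\pi(b))$.

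If $S\neq T$, then $f(\Delta)=0$. For a fixed $a\in S\setminus T$, changing $\sigma_a$ negates $f(gAg^{-1})$, so the terms of the sum cancel in pairs.

If $S=T$ has type $\kappa$, then $f(\Delta)=t^\kappa$ and $f(gAg^{-1})=[A]_{\pi(S),\pi(S)}$. The set $\pi(S)$ runs through the sets of type $\kappa$, each occurring $w_\kappa$ times.
\end{proof}

Call a block matrix $M$ \emph{cyclic with blocks} $M_j\in\K^{n_j\times n_{j+1}}$ if it has $M_j$ in block position $(j,j+1)$ for every $j$, and zeros elsewhere. Put $\epsilon=(-1)^{d-1}$. In the formulas below, a term whose $\delta$ vanishes is zero even if its other factors are undefined.

\begin{lem}\label{cyc}
If $M$ is cyclic with blocks $M_j$, of any sizes $n_j\geq0$, then
\begin{align*}
\det M&=\delta_{\{n_0=\dots=n_{d-1}\}}\,\epsilon^{n_0}\prod_j\det M_j,\\
[M]^{(\kappa)}&=\delta_{\{k_0=\dots=k_{d-1}\}}\,\epsilon^{k_0}\,[M_0\cdots M_{d-1}]^{(k_0)}.
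\end{align*}
\end{lem}

\begin{proof}
A nonzero term of $\det M$ matches the rows of block $j$ with distinct columns of block $j+1$. This forces $n_j\leq n_{j+1}$ for all $j$, so all the sizes are equal. In that case, moving the first $n_0$ columns to the end gives $\diag(M_0,\dots,M_{d-1})$ and costs the sign $\epsilon^{n_0}$.

Principal submatrices of $M$ are again cyclic. So $[M]^{(\kappa)}$ vanishes unless all $k_j$ equal some $k$, and then it is $\epsilon^k\sum\prod_j[M_j]_{S_j,S_{j+1}}$, summed over all $S_j\in\binom{[n_j]}{k}$. Cauchy--Binet gives the second formula.
\end{proof}

We can now prove the main result of \cite{gen}, which is Lemma 4 there.

\begin{thm}\label{prod}
For each $j$, let $A_j\in\K^{n_j\times n_{j+1}}$, let $B_j$ be a matrix over $\K$ with $n_j$ columns, and let $C_j$ be one with $n_{j+1}$ rows. Let $X_j$ be a set of $k_j$ rows of $B_j$ and $Y_j$ a set of $k_j$ columns of $C_j$, and put $\kappa=(k_0,\dots,k_{d-1})$. Then
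\begin{multline*}
\sum_g\prod_j[B_jg_jA_jg_{j+1}^{-1}C_j]_{X_j,Y_j}\\
=\delta_{\{k_0=\dots=k_{d-1}\}}\,w_\kappa\,[A_0\cdots A_{d-1}]^{(k_0)}\prod_j[B_jC_{j-1}]_{X_j,Y_{j-1}}.
\end{multline*}
\end{thm}

\begin{proof}
Discard the rows of $B_j$ outside $X_j$ and the columns of $C_j$ outside $Y_j$. Let $A$ be cyclic with blocks $A_j$, let $B=\diag(B_0,\dots,B_{d-1})$, and let $C$ have $C_j$ in block position $(j+1,j)$ and zeros elsewhere. Take $f(Z)=\det[BZC]$.

The matrix $BgAg^{-1}C$ is block diagonal with blocks $B_jg_jA_jg_{j+1}^{-1}C_j$, so the summand is $f(gAg^{-1})$. The matrix $B\Delta C$ is $BC$ with the $k_j$ rows of block $j$ multiplied by $t_j$, so $f(\Delta)=t^\kappa\det[BC]$. By Lemma \ref{sub}, the sum equals
\[
w_\kappa\,[A]^{(\kappa)}\det[BC].
\]
The transpose of $BC$ is cyclic with blocks $(B_{j+1}C_j)^{\top}\in\K^{k_j\times k_{j+1}}$. Lemma \ref{cyc} therefore evaluates both $[A]^{(\kappa)}$ and $\det[BC]$, and the two signs cancel.
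\end{proof}

A second choice of $f$ gives \cite[Corollary 6]{gen}. We state the range $k>\min_jn_j$ separately, since the formula would contain factorials of negative integers there.

\begin{cor}
Let $A_j,D_j\in\K^{n_j\times n_{j+1}}$, and put $M_j(g)=g_jA_jg_{j+1}^{-1}+D_j$ and $\nu=\min_jn_j$. Let $p_k$, $q_k$ and $r_k$ be the coefficients of $x^{n_0-k}$ in
\[
\det[xI+A_0\cdots A_{d-1}],\qquad\det[xI+D_0\cdots D_{d-1}],
\]
and $\sum_g\det[xI+M_0(g)\cdots M_{d-1}(g)]$, respectively. Then for $0\leq k\leq\nu$,
\[
r_k=2^N\sum_{i=0}^kp_i\,q_{k-i}\prod_j\frac{(n_j-k+i)!\,(n_j-i)!}{(n_j-k)!},
\]
where each fraction is evaluated as an integer. For $\nu<k\leq n_0$, we have $r_k=0$.
\end{cor}

\begin{proof}
By \eqref{diag}, the coefficient of $x^{n_0-k}$ in $\det[xI+W]$ is $[W]^{(k)}$. For each of the products above, this vanishes when $k>\nu$, by Cauchy--Binet.

If $M$ is cyclic with blocks $M_j$ and $Y=\diag(y_0I_{n_0},\dots,y_{d-1}I_{n_{d-1}})$, then \eqref{diag} and Lemma \ref{cyc} give
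\begin{equation}\label{char}
\det[Y+M]=\sum_{k=0}^{\nu}\epsilon^k\,[M_0\cdots M_{d-1}]^{(k)}\prod_jy_j^{n_j-k}.
\end{equation}
Let $A$ and $D$ be cyclic with blocks $A_j$ and $D_j$. Work over $\K[y]$ and take $f(Z)=\det[yI+D+Z]$. Since $D+gAg^{-1}$ is cyclic with blocks $M_j(g)$, two uses of \eqref{char} give
\[
\sum_gf(gAg^{-1})=\sum_{k=0}^{\nu}\epsilon^kr_k\,y^{N-dk},\qquad
f(\Delta)=\sum_{l=0}^{\nu}\epsilon^lq_l\prod_j(y+t_j)^{n_j-l}.
\]
By Lemma \ref{cyc}, the substitution of Lemma \ref{sub} sends $(t_0\cdots t_{d-1})^i$ to $\epsilon^ip_i\,2^N\prod_ji!\,(n_j-i)!$ for $i\leq\nu$, and every other monomial in the $t_j$ to $0$. The binomial theorem now yields
\[
\sum_{k=0}^{\nu}\epsilon^kr_k\,y^{N-dk}
=2^N\sum_{i+l\leq\nu}\epsilon^{i+l}p_i\,q_l\,y^{N-d(i+l)}\prod_j\binom{n_j-l}{i}\,i!\,(n_j-i)!.
\]
Comparing the coefficients of $y^{N-dk}$ completes the proof.
\end{proof}

Apart from the factor $2^N$, the signs in $g$ enter only through the case $S\neq T$ of Lemma \ref{sub}. We do not address the question of Marcus, recorded at the end of \cite{gen}, about the corresponding sums without signs.

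\section{Acknowledgments}\label{ack}

The three main statements are Geneson's, and the tools behind the proof have precedents. Cancelling by signs and counting $k!\,(n-k)!$ permutations are the ideas of \cite[Section 3]{marc}, and Lemma \ref{sub} with $d=1$ and $D=0$ is \cite[Lemma 4.1]{marc}. Replacing a matrix by a scalar with prescribed moments is the idea of the $U$-transform in \cite{marc1}. Other rules that act on monomials appear in \cite[Theorem 1]{marc2} and in the minor lift map of \cite{lpm}. Encoding a product by a cyclic block matrix is a standard device, used for random matrices in \cite{burda}, for example. The contribution of this note is to combine the block encoding with a substitution that has one variable for each block.

\begin{thebibliography}{9}

\bibitem{lpm} G. Blekherman, M. Kummer, R. Sanyal, K. Shu and S. Sun, Linear principal minor polynomials: hyperbolic determinantal inequalities and spectral containment, arXiv:2112.13321.

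\bibitem{burda} Z. Burda, A. Jarosz, G. Livan, M. A. Nowak and A. Swiech, Eigenvalues and singular values of products of rectangular Gaussian random matrices, arXiv:1007.3594.

\bibitem{gen} J. Geneson, Further results on discrete unitary invariance, arXiv:1708.06640.

\bibitem{hps} C. Hall, D. Puder and W. F. Sawin, Ramanujan coverings of graphs, Adv. Math. 323 (2018), 367--410.

\bibitem{marc} A. W. Marcus, Discrete unitary invariance, arXiv:1607.06679.

\bibitem{marc1} A. W. Marcus, Polynomial convolutions and (finite) free probability, arXiv:2108.07054.

\bibitem{marc2} A. W. Marcus, A class of multivariate polynomial convolutions (and applications), arXiv:2010.08996.

\bibitem{mss} A. W. Marcus, D. A. Spielman and N. Srivastava, Finite free convolutions of polynomials, arXiv:1504.00350.

\end{thebibliography}

\end{document}
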